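\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Fb}{\mathrm{Fb}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A sharp threshold for one-shot message compression\\ to several receivers with side information}
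\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshu, Jain and Warsi showed that convex split and position-based decoding, applied to a suitable extension of the message, compress a message to one receiver with side information at nearly optimal cost. They also gave a protocol for two receivers, without a converse. We determine how far this method can be improved for any fixed number $r\ge 2$ of receivers, each sharing independent randomness with the sender.

Up to an extra error $\delta$ and $O_r(\log(1/\delta))$ bits, the total communication of the method is within a factor $2-1/r$ of the optimum. This factor, which is $3/2$ for two receivers, is attained by an explicit example at every error below $1/r$, whatever extension is used. Moreover, for every $\gamma>0$ and all sufficiently small constant errors, it is NP-hard to approximate the optimum within a factor $2-1/r-\gamma$. So unless $\mathrm{P}=\mathrm{NP}$, the task has no efficiently computable near optimal one-shot characterization, although its i.i.d.\ rate region is given by a closed formula. As the error tends to zero, $2-1/r$ is also the largest factor that can be saved by entanglement between the sender and the individual receivers.
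\end{abstract}

\section{Introduction}

In message compression, a sender who holds $X$ wants a receiver to sample a random variable $M$ that is correlated with $X$ in a prescribed way. The problem arises in communication complexity \cite{HJMR,BR} and, under the name of channel simulation, in Shannon theory \cite{BDHSW}.

Anshu, Jain and Warsi \cite{AJW} treated many versions of this problem with two tools, convex split \cite{ADJ} and position-based decoding \cite{AJWpos}. For one receiver with side information they proved that these tools are nearly optimal in the one-shot setting, provided that $M$ is first replaced by an \emph{extension} $(M,E)$. They also identified the optimal cost, up to small additive terms, as a quantile of an information density. For two receivers with side information (their Task 5) they gave an achievability bound \cite[Theorem 7]{AJW}, and they noted that it too can be optimized over extensions.

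It is natural to expect this bound to be nearly optimal as well. It is tight in the i.i.d.\ limit, and the sender can sample all the outputs by herself, just as she can with one receiver. We show that it can be wasteful by a factor $3/2$, that this is the worst case, and that it is NP-hard to guarantee a better factor. Three ideas are involved.

\begin{itemize}
\item \emph{Choosing a link.} Communication pays for data that a receiver lacks, and for correlation among the outputs. In our examples one receiver lacks $L$ bits of data, and the correlation costs $L$ bits on any $r-1$ of the $r$ links. If the sender knows which receiver lacks data, then $rL$ bits suffice. If she does not, she needs $(2r-1)L$ bits.

\item \emph{Letting the side information select the sample.} The sender may decide which receiver is going to lack data, and let the receivers use their side information to select a sample that fits her decision. She then does not know what they output. This cannot happen in a protocol built from convex split and position-based decoding.

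\item \emph{Linear equations as pads.} We mask part of the side information by the right-hand sides of linear equations. If the equations are almost satisfiable, a short message lets a receiver remove whichever mask it needs. If they are far from satisfiable, the masks behave like one-time pads, and the second idea saves essentially nothing.
\end{itemize}

\step{Earlier work.} Without side information, Cao, Ramakrishnan, Berta and Tomamichel \cite{CRBT} gave one-shot achievability and converse bounds for simulating a broadcast channel, and an efficiently computable asymptotic rate region. For one receiver without side information, a linear program gives the one-shot cost up to small additive terms, even with non-signaling assistance \cite{CRBT,OFB}; entanglement can help within that margin \cite{CLMW}. Anshu and Yao \cite{AY} improved the two-sender bounds of \cite{AJW}. We know of no earlier result on the one-shot optimality of the bound for several receivers with side information.

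Hardness results are known for other coding problems: the success probability of channel coding \cite{BF} (see \cite{FF} for broadcast channels), the capacity region of multiple access channels \cite{LALS}, and versions of index coding \cite{LS}. The work \cite{LALS} also obtains hardness and an entanglement advantage from a single embedding of games. Our result differs in that it concerns a constant factor in the number of bits, for a task whose asymptotic version is easy.

Our constructions borrow the parity trick of index coding \cite{BK} and the freedom of choice in pliable index coding \cite{BrF}. The grid in Section~\ref{sec:hard} is the product code used for private information retrieval in \cite{FVY}. Its analysis is in the spirit of the analysis by H{\aa}stad and Wigderson \cite{HW} of the graph test of Samorodnitsky and Trevisan \cite{ST}.

\subsection*{Our results}

Fix $r\ge2$. For $r=2$, the following is Task 5 of \cite{AJW}.

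\step{Task A: One-sender-$r$-receivers message compression with side information.}
An \emph{instance} is a joint distribution $p$ of $X$, $Y=(Y_1,\dots,Y_r)$ and $M=(M_1,\dots,M_r)$ on finite sets, with $M-X-Y$. Alice holds $X$ and receiver $i$ holds $Y_i$. Alice shares a random variable with each receiver; these are independent of each other and of the inputs. She sends $R_i$ bits to receiver $i$, who outputs $\hat M_i$. The \emph{cost} is $\sum_iR_i$ and the \emph{error} is $\frac12\|p_{XYM}-p_{XY\hat M}\|$. Let $\Opt^\eps$ be the least cost at error at most $\eps$.

\medskip
Let $\Ent^\eps$ be the least cost when Alice also shares a quantum state with each receiver. The $r$ states are in tensor product, and the communication is still classical.

\step{Task B: The same task with feedback.}
Alice must also output a copy $\tilde M$ of the sample, and the error is $\frac12\|p_{XYMM}-p_{XY\tilde M\hat M}\|$. Let $\Fb^\eps$ be the least cost at error at most $\eps$. The name follows \cite{BDHSW}; nothing is sent back to Alice.

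\medskip
In the protocol of \cite[Theorem 7]{AJW}, with any extension, Alice selects entries of the shared randomness and the analysis shows that the receivers find these entries. That protocol therefore solves Task B, and lower bounds on $\Fb$ apply to it.

For nonempty $S\subseteq[r]$, define
\[
\imath_S(x,y,m):=\log\frac{p(m_S|x)}{\prod_{i\in S}p(m_i|y_i)} .
\]
Let $\Spec^\eps$ be the least value of $\sum_iR_i$ over nonnegative integers $R_i$ such that
\begin{equation}\label{eq:spec}
\Pr_p\Big\{\imath_S\le\sum_{i\in S}R_i\ \text{ for all } S\Big\}\ge1-\eps .
\end{equation}
For one receiver this is the quantity in \cite[Theorem 1]{AJW}. Put $h(\delta):=\lceil\log\frac1\delta\rceil+r+1$. Our first result confines all three costs to a window of ratio $2-1/r$.

\begin{theorem}[Achievability and converse for Task A]\label{thm:window}
Let $\eps\in[0,1)$, $\delta\in(0,1)$ and $h=h(\delta)$. For every instance,
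\[
\Spec^{\eps+\delta}-2rh\le\Ent^\eps\le\Opt^\eps\le\Fb^\eps
\qquad\text{and}\qquad
\Fb^{\eps+\delta}\le\Big(2-\frac1r\Big)\Spec^\eps+4rh .
\]
The last bound is achieved by convex split and position-based decoding on an extension of $M$.
\end{theorem}

Next we identify what the method of \cite{AJW} achieves on each instance. For $\eta\in(0,1)$, let $\lambda_i^\eta(x,m_i)$ be the least $\lambda$ with $\Pr\{p(m_i|Y_i)\le\lambda\mid X=x\}>\eta$. Let $\Ext^\eta$ be the least value of $\sum_iR_i$ over nonnegative integers $R_i$ such that
\begin{equation}\label{eq:ext}
\Pr_{(x,m)\leftarrow p}\Big\{p(m_S|x)\le\prod_{i\in S}2^{R_i}\lambda^\eta_i(x,m_i)\ \text{ for all }S\Big\}\ge1-\eta .
\end{equation}

\begin{theorem}[Extensions are nearly optimal for Task B]\label{thm:fb}
Let $\eta\in(0,1)$ and $h=h(\eta/2)$. For every instance,
\[
\Fb^{(r+2)\eta}-3rh\le\Ext^\eta\le\Fb^{\eta^2/6}+3rh .
\]
The first bound is achieved by convex split and position-based decoding on an extension of $M$.
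\end{theorem}

For Task A, extensions are not optimal, and both ends of the window occur.

\begin{theorem}[The factor is attained]\label{thm:examples}
For every integer $L\ge1$ there are two instances $p$ and $p'$, under which $(\imath_S)_S$ has the same joint distribution, such that $\Spec^0\le r(L+\lceil\log r\rceil)$ and, for all $0\le\eps<1/r$,
\begin{align*}
\Opt^0(p)&\le r(L+\lceil\log r\rceil),\\
\Fb^\eps(p)&\ge(2r-1)L-r\log r+\log(1-r\eps),\\
\Opt^\eps(p')&\ge(2r-1)L+\log(1-r\eps).
\end{align*}
\end{theorem}

With two receivers, the instance $p$ is solved exactly with $2L+2$ bits, while the protocol of \cite{AJW} needs $3L-O(1)$ bits even at error $0.49$. The pair $p,p'$ shows that no function of the distribution of the densities $\imath_S$ can narrow the window. Our main result extends this, at small error, to every efficiently computable function of the instance. An instance is given as a table of rational probabilities.

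\begin{theorem}[The factor is a hardness threshold]\label{thm:hard}
For every $\gamma\in(0,1)$ there is $\eps_0=\eps_0(r,\gamma)>0$ with the following property. For every $\eps\in(0,\eps_0]$ there are arbitrarily large constants $c$ for which it is NP-hard to distinguish
\[
\Opt^\eps\le c\qquad\text{from}\qquad\Opt^{\eps_0}\ge\Big(2-\frac1r-\gamma\Big)c,
\]
even when every $M_i$ takes at most $2^c$ values.
\end{theorem}

The constant given by the proof is small: $\log(1/\eps_0)=O_r(\gamma^{-2}\log(2/\gamma))$. We do not determine the approximation threshold at a larger fixed error such as $1/4$.

\subsection*{Applications of our results}

Near optimal one-shot characterizations allow a change in the error and a small additive term. Theorem~\ref{thm:hard} is robust to both.

\begin{corollary}[No efficient characterization of Task A]\label{cor}
Assume $\mathrm P\ne\mathrm{NP}$. Let $\gamma\in(0,1)$, $\eps_0=\eps_0(r,\gamma/2)$ and $0<\eps\le\eps_0$. Let $\Delta$ be a nondecreasing function of the largest output alphabet size $d$, with $\Delta=o(\log d)$. Then no polynomial time computable function $F$ of the instance satisfies, on all instances,
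\[
\Opt^{\eps_0}-\Delta\le F\le\Big(2-\frac1r-\gamma\Big)\Opt^\eps+\Delta .
\]
\end{corollary}

In contrast, $\Spec$ and $\Ext$ can be computed in polynomial time for fixed $r$, by trying the polynomially many relevant vectors $(R_i)$. So Task B does have an efficient characterization. For Task A, Theorem~\ref{thm:window} shows that whenever $\eps+2\delta\le\eps_0$, the function $F=(2-1/r)\Spec^{\eps+\delta}$ satisfies the displayed inequalities with $\gamma=0$ and $\Delta=4rh(\delta)$.

Theorem~\ref{thm:window} also shows that entanglement of the kind allowed in $\Ent$ saves at most a factor $2-1/r$, up to the same kind of slack. This bound is attained as the error tends to zero.

\begin{theorem}[The saving from entanglement]\label{thm:ent}
For every $\gamma\in(0,1)$ and $\eps_0=\eps_0(r,\gamma)$, there are arbitrarily large $c$ and explicit instances with $\Ent^0\le c$ and $\Opt^{\eps_0}\ge(2-1/r-\gamma)c$.
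\end{theorem}

\subsection*{Asymptotic and i.i.d.\ properties}

None of these gaps appears in the first order rates. For $N$ independent copies of a fixed instance and any fixed error in $(0,1)$, the rate region is
\[
\sum_{i\in S}R_i^*\ \ge\ \E\,\imath_S=\sum_{i\in S}\mathrm H(M_i|Y_i)-\mathrm H(M_S|X)\qquad\text{for all }S,
\]
in each of the three models. The converse follows from Equation~\eqref{eq:converse} below and the law of large numbers. Achievability follows from Lemma~\ref{lem:protocol} with $\lambda_i=2^{-N(\mathrm H(M_i|Y_i)+\xi)}$ and $\xi\to0$. For $r=2$ this is the achievable region stated in \cite{AJW}.

\subsection*{Organization}

Section~\ref{sec:prelim} collects notation and facts. Theorems~\ref{thm:window}--\ref{thm:examples} are proved in Section~\ref{sec:proofs}, and the remaining results in Section~\ref{sec:hard}. Two facts on linear equations are proved in Appendix~\ref{sec:deferred}.

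\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_1$ norm. The variable $M_i$ takes values in $\cM_i$, and $m_S=(m_i)_{i\in S}$. Unless stated otherwise, $S$ ranges over the nonempty subsets of $[r]$. We write $p(\cdot|\cdot)$ for the conditional distributions of an instance. Note that $2^{r+1-h(\delta)}\le\delta$.

A receiver's private randomness can be absorbed into the randomness it shares with Alice. Continuous shared randomness can be made finite: the receiver needs only the decoding table that it determines, and Alice can sample the rest conditioned on that table.

\begin{fact}\label{fact:basic}
Let $P$ and $P'$ be probability distributions on a finite set. Then $\Pr_{z\leftarrow P}\{P'(z)>2^hP(z)\}\le2^{-h}$. If $P$ and $P'$ both dominate a measure of total mass $a$, then $\frac12\|P-P'\|\le1-a$.
\end{fact}

\begin{definition}
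A \emph{system} $\cE$ over a finite set $V$ of variables is a distribution on tuples $(v_1,v_2,v_3,s)\in V^3\times\{0,1\}$, called equations. An assignment $\sigma:V\to\{0,1\}$ satisfies an equation if $\sigma(v_1)\oplus\sigma(v_2)\oplus\sigma(v_3)=s$. The \emph{bias} of $\cE$ is
\[
\beta(\cE):=\max_{F_1,F_2,F_3:V\to[-1,1]}\big|\E\,(-1)^sF_1(v_1)F_2(v_2)F_3(v_3)\big| .
\]
\end{definition}

\begin{fact}[H{\aa}stad \cite{Has}]\label{fact:hastad}
For every $\xi\in(0,1/4)$, given a list of equations modulo $2$, each in exactly three distinct variables, it is NP-hard to distinguish the case that some assignment satisfies at least a fraction $1-\xi$ of them from the case that every assignment satisfies at most a fraction $\frac12+\xi$.
\end{fact}

\begin{fact}\label{fact:polar}
Given such a list, let $\cE$ choose a uniformly random equation and order its variables uniformly at random. In the second case of Fact~\ref{fact:hastad}, $\beta(\cE)\le9\xi$.
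\end{fact}

The next fact uses the Pauli relations behind the magic square \cite{Mer,CM}. Its bias estimate is a trace argument of the kind used in \cite{BV}.

\begin{fact}\label{fact:pauli}
For every $d=2^q$ there are an explicit system $\cE$ with $\beta(\cE)\le2/\sqrt d$ and Hermitian unitaries $(O_v)_{v\in V}$ on $\mathbb C^d$ such that, for every equation in the support of $\cE$, the operators $O_{v_1},O_{v_2},O_{v_3}$ commute and have product $(-1)^sI$.
\end{fact}

\section{Proofs of our results}\label{sec:proofs}

Both achievability bounds come from the next lemma. Its protocol is that of \cite{AJW}, with a second moment analysis of the convex split. The new ingredient is that the extension of $M_i$ is scaled to the receiver's probability of $m_i$, by an amount that may depend on all of $(x,m)$.

\begin{lemma}\label{lem:protocol}
Let $h\ge1$ and $a_1,\dots,a_r\ge0$ be integers. Let $\cA$ be a set of pairs $(x,m)$ in the support of $p$, and let $\lambda_i(x,m)\in(0,1]$ satisfy
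\begin{equation}\label{eq:hyp}
p(m_S|x)\le\prod_{i\in S}2^{a_i}\lambda_i(x,m)\qquad\text{for all }(x,m)\in\cA\text{ and all }S .
\end{equation}
Let $\cG$ be the set of $(x,y,m)$ with $(x,m)\in\cA$ and $\lambda_i(x,m)\le p(m_i|y_i)$ for all $i$. Then Task B has a protocol that sends $a_i+3h$ bits to receiver $i$ and has error at most $1-p(\cG)+(r+2^{r/2})2^{-h}$.
\end{lemma}

\begin{proof}
Give $\Omega_i=\cM_i\times[0,2^h]$ the product of the counting and Lebesgue measures. Extend $M_i$ by a variable $E_i$ that is uniform on $[0,\lambda_i]$. More precisely, define on $\prod_i\Omega_i$ the density
\[
g_x(m,e):=p(m|x)\prod_i\frac{\mathbf 1\{e_i\le\lambda_i(x,m)\}}{\lambda_i(x,m)}\quad\text{if }(x,m)\in\cA,
\]
and $g_x(m,e):=0$ otherwise. Its total mass is at most $1$. By Equation~\eqref{eq:hyp}, its marginal on the coordinates in $S$ satisfies, wherever it is nonzero,
\begin{equation}\label{eq:marg}
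g_{x,S}(m_S,e_S)\le\sum_{m_{[r]\setminus S}}\frac{p(m|x)}{p(m_S|x)}\prod_{i\in S}2^{a_i}=\prod_{i\in S}2^{a_i}.
\end{equation}

\step{Shared randomness:} Alice and receiver $i$ share a list of independent uniform points of $\Omega_i$, arranged in $2^{a_i+3h}$ blocks of $|\cM_i|$ points. The number of points per unit measure of $\Omega_i$ is $\mu_i=2^{a_i+2h}$.

\step{Alice's operations:} For a tuple $J=(J_1,\dots,J_r)$ of positions, one in each list, let $\omega_J$ be the tuple of points at these positions. Put $w_J=g_x(\omega_J)/\prod_i\mu_i$ and $w=\sum_Jw_J$. Alice selects $J$ with probability $w_J/\max(1,w)$, and selects an arbitrary tuple with the remaining probability. She outputs the $m$-part of $\omega_J$ and tells receiver $i$ which block contains $J_i$.

\step{Receivers' operations:} Receiver $i$ finds the first point $(m_i,e_i)$ of that block with $e_i\le p(m_i|y_i)$ and outputs $m_i$. If there is none, its output is arbitrary.

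\step{Error analysis:} Fix $x$. Then $\E w=\int g_x\le1$. In $\E w^2$, the pairs $J,J'$ that differ in every coordinate contribute at most $(\E w)^2$. The pairs that agree exactly on $S$ contribute at most $\int g_{x,S}^2/\prod_{i\in S}\mu_i$, which is at most $2^{-2h}$ by Equation~\eqref{eq:marg}. Hence
\begin{equation}\label{eq:var}
\E\,(w-1)_+\le\sqrt{\mathrm{Var}(w)}\le2^{r/2-h}.
\end{equation}

Consider the fictitious measure in which $(x,y)$ and the lists have their actual distribution, but $J$ has weight $w_J$. Equivalently, $J$ is uniform, $\omega_J$ has density $g_x$, and all other points are independent and uniform. Its marginal on $(x,y,m)$ is $p$ restricted to $\cA$. On $\cG$, the point at $J_i$ passes the test of receiver $i$. Every other point passes with probability $2^{-h}/|\cM_i|$. So the event that all parties output the $m$-part of $\omega_J$ has fictitious mass at least $p(\cG)-r2^{-h}$.

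Restrict the fictitious measure to this event and divide it by $\max(1,w)$. By Equation~\eqref{eq:var}, the division removes mass at most $2^{r/2-h}$. The resulting measure on $(x,y,\tilde m,\hat m)$ is dominated both by the actual distribution and by $p_{XYMM}$. Fact~\ref{fact:basic} completes the proof.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:window}}
The inequalities $\Ent^\eps\le\Opt^\eps\le\Fb^\eps$ are immediate.

\step{Achievability:} Let $(R_i)$ attain $\Spec^\eps$, with the receivers numbered so that $R_1$ is largest. Call a triple $(x,y,m)$ in the support of $p$ \emph{good} if it satisfies the event in Equation~\eqref{eq:spec} and $p(m_i|y_i)\le2^hp(m_i|x)$ for all $i$. By Fact~\ref{fact:basic}, good triples have probability at least $1-\eps-r2^{-h}$. Let $\cA$ be the set of pairs $(x,m)$ that occur in a good triple, and put
\[
\lambda_i(x,m):=\min\{p(m_i|y_i):(x,y,m)\text{ is good}\}.
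\]
Fix $(x,m)\in\cA$. The constraint $\imath_{\{i\}}\le R_i$, at a triple attaining this minimum, gives $p(m_i|x)\le2^{R_i}\lambda_i$. Hence every good triple $(x,y,m)$ satisfies $p(m_i|y_i)\le2^{R_i+h}\lambda_i$.

Given $S$, let $j$ be its least element and take a good triple that attains $\lambda_j$. Then
\[
p(m_S|x)\le\prod_{i\in S}2^{R_i}p(m_i|y_i)\le2^{R_j}\lambda_j\prod_{i\in S\setminus\{j\}}2^{2R_i+h}\lambda_i .
\]
Since $1\notin S\setminus\{j\}$, Equation~\eqref{eq:hyp} holds with $a_1=R_1$ and $a_i=2R_i+h$ for $i\ge2$. The set $\cG$ contains all good triples. Lemma~\ref{lem:protocol} gives error at most $\eps+(2r+2^{r/2})2^{-h}\le\eps+\delta$ and cost at most
\[
2\sum_iR_i-R_1+4rh\le\Big(2-\frac1r\Big)\sum_iR_i+4rh .
\]

\step{Converse:} Take an entanglement-assisted protocol with lengths $R_i$ and error at most $\eps$. Let $P$ be its distribution of $(X,Y,\hat M)$. Let $\psi_i$ be the state shared with receiver $i$, and let $\{B_{m_i}^{y_i,j_i}\}_{m_i}$ be that receiver's measurement on the message $j_i$. Let $A^x_{j_S}\le I$ be Alice's measurement operator for sending the messages $j_S$ to the receivers in $S$. Then
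\[
P(m_S|x,y)=\sum_{j_S}\Tr\Big[\Big(A^x_{j_S}\otimes\bigotimes_{i\in S}B_{m_i}^{y_i,j_i}\Big)\bigotimes_{i\in[r]}\psi_i\Big]\le\prod_{i\in S}2^{R_i}q_i(m_i|y_i),
\]
where $q_i(m_i|y_i):=2^{-R_i}\sum_{j_i}\Tr[B_{m_i}^{y_i,j_i}\psi_i]$ is a conditional distribution.

Let $\cB_S$ be the event $p(m_S|x)>2^h\prod_{i\in S}2^{R_i}q_i(m_i|y_i)$. On this event $p(m_S|x,y)>2^hP(m_S|x,y)$, so $P(\cB_S)\le2^{-h}$ by Fact~\ref{fact:basic}. Therefore $p(\bigcup_S\cB_S)\le\eps+2^{r-h}$. By the same fact, $q_i(m_i|y_i)>2^hp(m_i|y_i)$ has $p$-probability at most $2^{-h}$ for each $i$. Excluding all these events, we obtain
\begin{equation}\label{eq:converse}
\Pr_p\Big\{\imath_S\le\sum_{i\in S}(R_i+2h)\ \text{ for all }S\Big\}\ge1-\eps-\delta .
\end{equation}
Thus $\Spec^{\eps+\delta}\le\sum_iR_i+2rh$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:fb}}
Write $\lambda_i$ for $\lambda_i^\eta(x,m_i)$. It lies in $(0,1]$ on the support of $p$.

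\step{Achievability:} Let $(R_i)$ attain $\Ext^\eta$. Apply Lemma~\ref{lem:protocol} with $a_i=R_i$ and with $\cA$ the event in Equation~\eqref{eq:ext}. We have $\Pr\{p(m_i|Y_i)<\lambda_i\mid X=x\}\le\eta$. Since $M-X-Y$, this gives $p(\cG)\ge1-(r+1)\eta$. So the error is at most $(r+2)\eta$.

\step{Converse:} Take a protocol for Task B with lengths $R_i$ and error at most $\eps=\eta^2/6$. Given the randomness of receiver $i$, say that a message $j$ \emph{names} $m_i$ at $x$ if the receiver decodes $j$ to $m_i$ with probability at least $1-\eta/2$ over $Y_i\leftarrow p(\cdot|x)$. Let $n_i(x,m_i)$ be the expected number of such messages.

Let $\mathcal N$ be the event that, for every $i$, the message sent to receiver $i$ names $\tilde M_i$ at $X$. Given $X$, the variable $Y$ is independent of the randomness, the messages and $\tilde M$. Since $\Pr\{\hat M\ne\tilde M\}\le\eps$, the event $\mathcal N$ fails with probability at most $2\eps/\eta$. Since the receivers have independent randomness,
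\[
\Pr\{\tilde M_S=m_S,\ \mathcal N\mid X=x\}\le\prod_{i\in S}n_i(x,m_i).
\]
Let $\cB_S$ be the set of $(x,m)$ with $p(m_S|x)>2^h\prod_{i\in S}n_i(x,m_i)$. The last display gives $\Pr\{(X,\tilde M)\in\cB_S,\ \mathcal N\}\le2^{-h}$. Hence $p(\bigcup_S\cB_S)\le\eps+2\eps/\eta+2^{r-h}$.

It remains to compare $n_i$ with $\lambda_i$. Let $q_i(\cdot|y_i)$ be the output distribution of receiver $i$ on a uniformly random message. Fix $(x,m_i)$ in the support of $p$, and let $\mathcal C$ be the event $p(m_i|Y_i)\le\lambda_i$. Its probability given $x$ exceeds $\eta$. So a message that names $m_i$ is decoded to $m_i$ with probability at least $1/2$ given $x$ and $\mathcal C$. It follows that
\[
n_i(x,m_i)\le2\cdot2^{R_i}\,\E\big[q_i(m_i|Y_i)\,\big|\,x,\mathcal C\big]
\le\frac2\eta\,2^{R_i}\lambda_i\;\E\Big[\frac{q_i(m_i|Y_i)}{p(m_i|Y_i)}\,\Big|\,x\Big].
\]
By $M-X-Y$, the last conditional expectation has mean at most $1$ over $(x,m_i)\leftarrow p$. It therefore exceeds $2^h$ with probability at most $2^{-h}$. As $2/\eta\le2^h$, the numbers $R_i+3h$ satisfy the event in Equation~\eqref{eq:ext} except with probability $\eps+2\eps/\eta+(2^r+r)2^{-h}\le\eta$.
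\end{proofof}

All our examples have the following form.

\begin{definition}\label{def:masked}
A \emph{masked instance} is built from independent random variables $T,\tau,Z_1,\dots,Z_r$, $W,Q_1,\dots,Q_r$ and from functions $y_i$ and $\phi_\tau$. The \emph{role} $T$ is uniform on a finite set $\cT$, the \emph{type} $\tau$ is uniform on a finite set, and $W,Q_1,\dots,Q_r$ are uniform on $\{0,1\}^L$. The instance is
\[
X=(Z_1,\dots,Z_r,Q_1,\dots,Q_r),\qquad Y_i=(T,y_i(Z_i,T)),\qquad M_i=(\tau,\phi_\tau(Z_i),W\oplus Q_i).
\]
A map $D$ defined on the values of $Y_i$ \emph{fits} a value $z$ of $Z_i$ if for every $t\in\cT$ there is a type $\tau_t$ with $D(t,y_i(z,t))=(\tau_t,\phi_{\tau_t}(z))$. It fits $z$ \emph{rigidly} if moreover $\tau_t$ does not depend on $t$.
\end{definition}

The Markov condition holds because $(\tau,W)$ is independent of $(X,T)$. We call $W\oplus Q_i$ the \emph{share} of receiver $i$. Alice can deliver the shares while \emph{exempting} one receiver $i^*$ from the cost. That receiver takes as its share $L$ random bits that it holds in common with Alice. This defines a uniform $W$, independent of the inputs and of $i^*$, and Alice sends each other receiver its share.

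\begin{lemma}\label{lem:count}
Consider a masked instance and $\eps<1/|\cT|$. Suppose that, for every $i$, every map fits $Z_i$ with probability at most $\theta$. Then
\[
\Opt^\eps\ge(r-1)L+r\log\frac1\theta+\log(1-|\cT|\eps).
\]
If the assumption is made only for rigid fits, the same bound holds for $\Fb^\eps$.
\end{lemma}

\begin{proof}
The output lies outside the support of $p(\cdot|X)$ with probability at most $\eps$. Fix all randomness so that this remains true. Call $x$ \emph{solved} if the output lies in the support for every role. Since $T$ is uniform and independent of $X$, the input is solved with probability at least $1-|\cT|\eps$.

Fix a tuple of messages. It determines each receiver's output as a function of its side information; let $D_i$ give the first two components of this output. Suppose that $x$ is solved and that Alice sends this tuple on $x$. Then each $D_i$ fits $z_i$. Moreover, for one fixed role, the shares output by the receivers are functions of $z_1,\dots,z_r$, and they determine $Q_i\oplus Q_1$ for all $i$. The probability that $X$ meets these conditions is at most $\theta^r2^{-(r-1)L}$. A union bound over the $2^{\sum_iR_i}$ tuples proves the claim.

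For Task B, require in addition that the output equal Alice's. Her output does not depend on the role, so the fits are rigid.
\end{proof}

Because this proof fixes all randomness, the lower bounds derived from it remain valid when all parties share one public random string.

\begin{proofof}{Theorem~\ref{thm:examples}}
Identify the receivers, the roles and the types with $\mathbb Z_r$. Both instances are masked.
\begin{itemize}
\item In $p$, let $Z_i=(P_{i,\tau})_{\tau\in\mathbb Z_r}$ consist of independent uniform $L$-bit strings, and let $\phi_\tau(Z_i)=P_{i,\tau}$. In role $t$, receiver $i$ sees all of these strings except $P_{i,t+i}$.
\item In $p'$, let $Z_i$ be one uniform $L$-bit string, and let $\phi_\tau(Z_i)=Z_i$. In role $t$, receiver $i$ sees $Z_i$ if $t\ne i$, and sees nothing about it if $t=i$.
\end{itemize}
In both cases exactly one receiver $i^*$ lacks the string that it must output. It is $i^*=\tau-T$ in $p$ and $i^*=T$ in $p'$, so it is uniform. In both cases,
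\[
\imath_S=(|S|-1)(L+\log r)+L\cdot\mathbf 1\{i^*\in S\}.
\]
This proves the claims about $(\imath_S)_S$ and $\Spec^0$.

\step{Protocol for $p$:} Alice chooses a uniform $u\in\mathbb Z_r$ and sends it to everyone. The receivers set $\tau=T+u$, which is uniform and independent of $(X,T)$. Every receiver $i\ne u$ knows $P_{i,\tau}$. Alice sends $\bigoplus_{\tau'}P_{u,\tau'}$ to receiver $u$, who recovers $P_{u,\tau}$. She delivers the shares exempting receiver $u$. Each link carries $L+\lceil\log r\rceil$ bits and the error is zero.

\step{Lower bounds:} In $p$, a map that fits $Z_i$ rigidly with type $\tau$ must guess $P_{i,\tau}$ in the role $\tau-i$. So Lemma~\ref{lem:count} applies to $\Fb^\eps(p)$ with $\theta=r2^{-L}$. In $p'$, a map that fits $Z_i$ must guess it in the role $i$. So the lemma applies to $\Opt^\eps(p')$ with $\theta=2^{-L}$.
\end{proofof}

\section{Optimality of the factor $2-1/r$}\label{sec:hard}

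We now build an instance that behaves like $p$ or like $p'$ according to the satisfiability of a system $\cE$.

\step{The instance.} Let $n\ge3$ be odd and let $\ell\ge1$. Put
\[
K=n^2,\qquad L=K\ell,\qquad k=rK,\qquad c=r\big(L+2n\ell+\lceil\log k\rceil\big),\qquad\eps_0=\frac1{2\,k!\,K}.
\]
Partition $[k]$ into sets $U_1,\dots,U_r$ of size $K$. We define a masked instance $p_{\cE}$. Its types are the elements of $[k]$. A role is a pair $t=(\pi,\kappa)$, where $\pi$ is a permutation of $[k]$ and $\kappa$ is a cell of the grid $[n]^2$. In this role, call the types in $\pi(U_i)$ \emph{heavy} for receiver $i$, and the others \emph{light}. Each type is heavy for exactly one receiver.

Each $Z_i$ is an independent copy of the following collection of independent variables:
\begin{itemize}
\item uniform strings $f_\tau\in\{0,1\}^\ell$ and $P_\tau\in\{0,1\}^L$, for every $\tau\in[k]$;
\item an equation drawn from $\cE$ for every $(u,b,\kappa)\in[k]\times[\ell]\times[n]^2$. We say that it lies in layer $(u,b)$ and cell $\kappa$.
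\end{itemize}
There are $kL$ equations in $Z_i$. Let $s_{u,\kappa}\in\{0,1\}^\ell$ list the right-hand sides of the equations $(u,b,\kappa)$ for $b\in[\ell]$. Put $\phi_\tau(Z_i)=(f_\tau,P_\tau)$. In role $(\pi,\kappa)$, receiver $i$ sees the following about $Z_i$:
\begin{enumerate}
\item[(a)] in every layer, the variable $v_1$ of the equation in cell $\kappa$, the variable $v_2$ of each other equation in the row of $\kappa$, and the variable $v_3$ of each other equation in the column of $\kappa$;
\item[(b)] the strings $f_{\pi(u)}\oplus s_{u,\kappa}$, for all $u\in[k]$;
\item[(c)] the strings $P_\tau$ for light $\tau$, and $P_\tau\oplus P_{\tau'}$ for heavy $\tau$ and $\tau'$.
\end{enumerate}

\begin{lemma}[Completeness]\label{lem:yes}
If some assignment $\sigma$ satisfies an equation drawn from $\cE$ with probability at least $1-\xi$, then $\Opt^{r\ell\xi}(p_\cE)\le c$. If $\cE$ is a system from Fact~\ref{fact:pauli}, then $\Ent^0(p_\cE)\le c$.
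\end{lemma}

\begin{proof}
Alice chooses a uniform $u\in[k]$ and sends it to everyone. The receivers set $\tau=\pi(u)$, which is uniform and independent of $(X,T)$. Alice does not know $\tau$. She does know the receiver $i^*$ for which it is heavy, since $u\in U_{i^*}$.

\step{Delivering $P_\tau$ and the shares:} Every receiver other than $i^*$ knows its string $P_\tau$. Alice sends $i^*$ the XOR of all the strings $P_{\tau'}$ in $Z_{i^*}$. That receiver removes the light ones. It then adds $P_\tau\oplus P_{\tau'}$ for every heavy $\tau'$, which leaves $P_\tau$ because $K$ is odd. Alice delivers the shares exempting $i^*$. This step uses $L$ bits on each link.

\step{Delivering $f_\tau$:} For each $i$ and each $b\in[\ell]$, consider layer $(u,b)$ of $Z_i$. Alice sends receiver $i$ the parity of the bits $\sigma(v_2)$ along each row and the parity of the bits $\sigma(v_3)$ along each column. This step uses $2n\ell$ bits on each link. From these parities and (a), the receiver finds $\sigma(v_1)$, $\sigma(v_2)$ and $\sigma(v_3)$ for the equation in its own cell $\kappa$. If these $\ell$ equations are satisfied, it learns $s_{u,\kappa}$, and (b) gives it $f_\tau$. The probability that this fails for some receiver is at most $r\ell\xi$.

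\step{With entanglement:} Alice and receiver $i$ use a fresh maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$ for each equation in the layers $(u,b)$. Alice measures $O_{v_1},O_{v_2},O_{v_3}$ and obtains three bits with parity $s$. By (a), the receiver sees at most one variable $v$ of this equation. It measures $O_v^{\mathsf T}$ and obtains the same bit as Alice did for $v$. They run the protocol above with these bits in place of the values of $\sigma$, and it never fails.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Let $C=k!\,K+2(k!\,k)^K$. If $\beta(\cE)\le2^{-L}/(kL)$, then
\[
\Opt^{\eps_0}(p_\cE)\ge(2r-1)L-r\log C-1 .
\]
\end{lemma}

\begin{proof}
We have $|\cT|\eps_0=1/2$. By Lemma~\ref{lem:count}, it suffices to show that a fixed map $D$ fits $Z_i$ with probability at most $C2^{-L}$. We split this event in two.

\step{Some role outputs a heavy type.} Fix a role. Given the side information, $P_\tau$ is uniform for each heavy $\tau$. So $D$ outputs a heavy type together with the correct $P_\tau$ with probability at most $2^{-L}$. Summing over the roles gives at most $k!\,K\,2^{-L}$.

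\step{Every role outputs a light type.} Suppose that $D$ fits $z$ using light types only. Go through the $K$ cells in a fixed order. At cell $\kappa$, choose a permutation $\pi_\kappa$ that makes all the types collected so far heavy for receiver $i$. This is possible since there are fewer than $K$ of them. Collect the type $\tau_\kappa$ that $D$ outputs in the role $(\pi_\kappa,\kappa)$. It is light, and hence new.

So there is a family $(\pi_\kappa,\tau_\kappa)_\kappa$, with distinct types $\tau_\kappa$, for which the following event holds:
\begin{equation}\label{eq:event}
\text{for every cell $\kappa$, the $f$-component of the output of $D$ in role $(\pi_\kappa,\kappa)$ equals $f_{\tau_\kappa}$.}
\end{equation}
There are at most $(k!\,k)^K$ families. We fix one and show that the event \eqref{eq:event} has probability at most $2\cdot2^{-L}$.

Replace the right-hand sides of the $kL$ equations, one at a time, by independent uniform bits. Consider the step for an equation $(v_1,v_2,v_3,s)$ in cell $\kappa$, and condition on all the other variables. Among the $K$ chosen roles, the one at $\kappa$ depends on this equation only through $(v_1,s)$. The others in its row depend only on $v_2$, the others in its column depend only on $v_3$, and the rest do not depend on it. So the indicator of \eqref{eq:event} has the form $F_1(v_1,s)F_2(v_2)F_3(v_3)$, where each factor takes values in $\{0,1\}$. Replacing $s$ by a uniform bit changes its expectation by
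\[
\Big|\E\,(-1)^s\,\frac{F_1(v_1,0)-F_1(v_1,1)}2\,F_2(v_2)F_3(v_3)\Big|\le\beta(\cE).
\]
All the steps together change the probability by at most $kL\,\beta(\cE)\le2^{-L}$.

After the replacements, the strings in (b) seen by the $K$ chosen roles are masked by distinct independent uniform pads, because these roles have distinct cells. Their joint side information is then independent of $(f_\tau)_\tau$. As the types $\tau_\kappa$ are distinct, the event \eqref{eq:event} now has probability at most $2^{-K\ell}=2^{-L}$. This proves the bound $2\cdot2^{-L}$, and the lemma follows.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:hard}}
Let $n$ be the least odd integer above $4/\gamma$. This fixes $K$, $k$, $C$ and $\eps_0=\eps_0(r,\gamma)$. As $\ell\to\infty$,
\begin{equation}\label{eq:ratio}
\frac{(2r-1)L-r\log C-1}{c}\ \longrightarrow\ \frac{2-1/r}{1+2/n}\ >\ 2-\frac1r-\gamma .
\end{equation}
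Fix any $\ell$ large enough that the left side exceeds $2-1/r-\gamma$. Then fix
\[
\xi=\min\Big\{\frac{\eps}{r\ell},\ \frac{2^{-L}}{9kL}\Big\}.
\]
Given a list of equations from Fact~\ref{fact:hastad}, form the system $\cE$ of Fact~\ref{fact:polar} and the instance $p_\cE$. It involves a constant number of independent equations and a constant amount of other randomness, so its table can be computed in polynomial time. Also $|\cM_i|=k2^{\ell+2L}\le2^c$.

In the first case of Fact~\ref{fact:hastad}, Lemma~\ref{lem:yes} gives $\Opt^\eps\le c$. In the second case, Fact~\ref{fact:polar} and Lemma~\ref{lem:no} give $\Opt^{\eps_0}\ge(2-1/r-\gamma)c$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor}}
Apply Theorem~\ref{thm:hard} with $\gamma/2$, and take $c$ so large that $\Delta(2^c)<\gamma c/4$. Then $F<(2-1/r-3\gamma/4)c$ in the first case and $F>(2-1/r-3\gamma/4)c$ in the second. So $F$ distinguishes the two cases.
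\end{proofof}

\begin{proofof}{Theorem~\ref{thm:ent}}
Choose $n$ and $\ell$ as in the proof of Theorem~\ref{thm:hard}. Take the system of Fact~\ref{fact:pauli} with $2/\sqrt d\le2^{-L}/(kL)$. Lemma~\ref{lem:yes} gives $\Ent^0\le c$. Lemma~\ref{lem:no} and Equation~\eqref{eq:ratio} give the bound on $\Opt^{\eps_0}$.
\end{proofof}

\appendix
\section{Deferred proofs}\label{sec:deferred}

\begin{proofof}{Fact~\ref{fact:polar}}
The trilinear form $\Lambda(F_1,F_2,F_3)=\E\,(-1)^sF_1(v_1)F_2(v_2)F_3(v_3)$ is symmetric, because the variables are ordered at random. Put $G(F)=\Lambda(F,F,F)$. For $F=(-1)^\sigma$, the assumption gives $G(F)\le2\xi$. Since $G(-F)=-G(F)$, we have $|G|\le2\xi$ on $\{-1,1\}^V$. The variables of each equation are distinct, so $G$ is affine in each coordinate of $F$, and the bound extends to $[-1,1]^V$. For independent uniform signs $e_1,e_2,e_3$,
\[
\Lambda(F_1,F_2,F_3)=\frac{27}{6}\,\E\Big[e_1e_2e_3\,G\Big(\frac{e_1F_1+e_2F_2+e_3F_3}3\Big)\Big].
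\]
Hence $\beta(\cE)\le\frac{27}6\cdot2\xi=9\xi$.
\end{proofof}

\begin{proofof}{Fact~\ref{fact:pauli}}
Let $V=\mathbb F_2^{2q}$, and let $(O_v)$ be the tensor products of $q$ Pauli matrices (including the identity), indexed so that $O_vO_{v'}$ is proportional to $O_{v+v'}$. The product $O_vO_{v'}O_{v+v'}$ is $\pm I$ if $O_v$ and $O_{v'}$ commute, and is $\pm\mathrm iI$ otherwise. The system $\cE$ chooses a uniformly random commuting pair $(v_1,v_2)$, sets $v_3=v_1+v_2$, and defines $s$ by $O_{v_1}O_{v_2}O_{v_3}=(-1)^sI$. There are at least $d^4/2$ commuting pairs.

Given $F_1,F_2,F_3:V\to[-1,1]$, put $A_j=\sum_vF_j(v)O_v$. The trace of $O_{v_1}O_{v_2}O_{v_3}$ vanishes unless $v_3=v_1+v_2$. Therefore
\[
\sum_{\text{commuting }(v_1,v_2)}(-1)^sF_1(v_1)F_2(v_2)F_3(v_1+v_2)=\frac1d\,\mathrm{Re}\,\Tr(A_1A_2A_3).
\]
The squared Frobenius norm of $A_j$ is $d\sum_vF_j(v)^2\le d^3$, so $|\Tr(A_1A_2A_3)|\le d^{9/2}$. Hence $\beta(\cE)\le d^{7/2}/(d^4/2)=2/\sqrt d$.
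\end{proofof}

\end{document}
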